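# Rooted Node-Based Formulations for the Dominating Steiner Problem Have Bounded Integrality Gap on Graphs Excluding a Topological Minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bley, Ljubić and Maurer modeled the Node-Weighted Dominating Steiner Problem with one variable per node. We determine on which subgraph-closed classes of graphs such a thin model, once it is given a root, is accurate up to a constant factor for nonnegative weights.

Without a root, its integrality gap is unbounded even on planar graphs with three terminals. We prove that fixing a single node in the solution bounds the gap by a constant on planar graphs, by $O(h^2\log h)$ on graphs with no $K_h$ minor, and by $O(h^{10})$ on graphs with no subdivision of $K_h$. The rounding takes polynomial time. If no root is known, one further variable per node gives bounds that are still polynomial in $h$. Conversely, every graph containing a subdivision of $K_h$ has a subgraph with gap $h^{\Omega(1)}$, even with a root and all lifted partition inequalities. The rooted gap is therefore bounded on a subgraph-closed class if and only if the class excludes a topological minor. We also obtain a constant gap for rooted node-weighted planar Group Steiner Tree when the groups lie on distinct faces.

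## 1 Introduction

An instance of the Node-Weighted Dominating Steiner Problem (NWDSTP) consists of a connected simple graph $G=(V,E)$, a nonempty set $T\subseteq V$ of terminals, and node weights $c$. A *solution* is a node set that induces a connected subgraph and contains each terminal or one of its neighbors. The task is to find a solution of least weight. We write $n=|V|$ and $k=|T|$. All weights in this article are nonnegative.

Bley, Ljubić and Maurer [4] studied the problem as a model for placing the core nodes of a two-level network. They proposed to drop the customary edge variables and to enforce connectivity by node separators. They gave facet conditions, introduced lifted partition inequalities, and described the dominant of the solution polytope on cycles without adjacent terminals. A small model is only useful if its linear relaxation gives a good bound. Their work leaves open when this is the case.

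For the node-weighted Steiner Tree Problem, where the terminals must be selected, Demaine, Hajiaghayi and Klein [10] showed that the node-cut relaxation has constant gap on every proper minor-closed class. Ene, Korula and Vakilian [11] deduced the same for the Connected Dominating Set Problem, which is the case $T=V$. This case also has an approximation scheme on graphs of bounded genus [9].

The method of [11] first chooses a dominating set and then connects it. It relies on every separator having fractional value at least one, which fails when $T\ne V$. It is remarked in [11], without proof, that analogous bounds hold for the Steiner variant. However, Example 2.1 below shows that the direct analogue of their relaxation has unbounded gap on planar graphs.

NWDSTP is a node-weighted Group Steiner Tree Problem whose groups are the closed neighborhoods of the terminals. With arbitrary groups, the cut relaxation has unbounded gap even on trees [15]. Belgi and Nutov [3] recently gave an $O(h^2\log^2 k)$-approximation for node weights and arbitrary groups in graphs with no subdivision of $K_h$. This is the best earlier ratio that we know for NWDSTP on these graphs.

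More is known for planar graphs with groups on faces. For edge weights, an $O(\log n\,\mathrm{polyloglog}\,n)$-approximation [10] was followed by the approximation scheme of Bateni, Demaine, Hajiaghayi and Marx [2], which does not bound an integrality gap. For node weights, one can pass to the planar Directed Steiner Tree Problem. It has an $O(\log k)$-approximation [12], and its arc-based relaxation has gap $O(\log^2k)$ [7]. On general digraphs this relaxation has polynomial gap, as shown by Li and Laekhanukit [18], who build on Zosin and Khuller [21].

In this article we show that the strength of the rooted node-based model is governed by the largest clique subdivision in $G$. If $G$ has no subdivision of $K_h$, every fractional point can be rounded in polynomial time at a loss of $O(h^{10})$, independently of $n$ and $k$. If $G$ has such a subdivision, some subgraph has gap $\Omega(h^{1/65})$, even after all lifted partition inequalities are added. We know of no earlier proof of a constant gap for arbitrary terminal sets, even on planar graphs. Nor do we know of an earlier constant-factor approximation on graphs excluding a topological minor.

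The algorithm assigns to every node the smallest radius at which the ball around it can send a fixed amount of flow to the root. It builds a backbone that passes within a constant multiple of this radius of every node. Then it attaches each terminal separately. Our main step is to show that the separate attachments are affordable: in suitably sparse graphs, the flows of different terminals cannot overlap much before they have traveled a fixed fraction of the radius.

Section 2 presents the formulations and shows why a root is needed. Section 3 introduces the sparsity parameter used in all our upper bounds. Section 4 proves the rounding theorem and its consequences. Section 5 treats the partition inequalities, proves the lower bound, and derives the characterization. Section 6 lists open questions.

## 2 Integer programming formulations

We follow the notation of [4]. The set $\Gamma_v$ consists of $v$ and its neighbors. A *$u,v$-separator* is a set $S\subseteq V\setminus\{u,v\}$ such that $u$ and $v$ lie in different components of $G-S$. The family of these sets is $\mathcal S_{uv}$. A node set is *connected* if it is nonempty and induces a connected subgraph. A path may consist of one node, and we identify paths with their node sets when convenient. We write $y(S)=\sum_{v\in S}y_v$, and $\chi^S$ is the incidence vector of $S$.

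The linear relaxation of [4] minimizes $c^\top y$ over all $y\in[0,1]^V$ with

$$
\begin{aligned}
y(S)&\ge y_u+y_v-1 && u,v\in V\setminus T,\ S\in\mathcal S_{uv}, &&(1)\\
y(S)&\ge y_u && u\in V\setminus T,\ v\in T,\ S\in\mathcal S_{uv}, &&(2)\\
y(S)&\ge 1 && u,v\in T,\ S\in\mathcal S_{uv}, &&(3)\\
y(\Gamma_t)&\ge1 && t\in T. &&(4)
\end{aligned}
$$

For $S\subset V$, let $t_S$ and $n_S$ count the components of $G-S$ with and without terminals. For a node $v$ in a component $K$ of $G[S]$, let $\delta_S(v)$ be $1-1/|K|$ plus the number of components of $G-S$ adjacent to $v$. Choose one node $v_i$ in each terminal-free component of $G-S$. The *lifted partition inequality*

$$
\sum_{v\in S}(\delta_S(v)-1)\,y_v-\sum_{i=1}^{n_S}y_{v_i}\ \ge\ t_S-1 \tag{5}
$$

holds for the incidence vector of every solution [4].

**Example 2.1.** Take three terminals of weight $1$. Join each pair by $N\ge2$ paths of length two whose middle nodes have weight $0$. This graph is planar. Every solution contains a terminal, so the optimum is $1$.

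The point $y\equiv1/N$ has value $3/N$ and clearly satisfies (1)–(4). For this point, (5) reads $\beta(S)\ge N(t_S-1)$, where $\beta(S)=\sum_{v\in S}(\delta_S(v)-1)-n_S$. In every connected graph, the validity of (5) for the solution $V$ gives $\beta(S)\ge t_S-1$. This settles the case $t_S\le1$.

If $t_S=3$, then $S$ consists of all middle nodes and $\beta(S)=3N$. If $t_S=2$, then $S$ contains the $N$ middle nodes between two separated terminals, and each of them contributes $1$ to $\beta(S)$. Deleting $N-1$ of them leaves a connected graph with $\beta\ge1$, so $\beta(S)\ge N$. Hence the gap of (1)–(5) is at least $N/3$.

The example depends on all variables being small. One remedy is to fix a root $r\in V$. If the application supplies none, one can branch over the nodes of a single set $\Gamma_t$. The *rooted relaxation* is

$$
Q_r=\{y\in[0,1]^V \mid y_r=1,\ \ y(S)\ge1\text{ for all }t\in T,\ S\in\mathcal S_{rt}\}.
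$$

Every point that satisfies (1)–(4) and $y_r=1$ lies in $Q_r$. Our upper bounds for $Q_r$ thus apply to the model of [4] with one variable fixed to one.

Another remedy is to let the model choose the root, as is done for connected subgraphs in [1]. Let $W_{t,S}$ be the set of nodes reachable from $\Gamma_t\setminus S$ in $G-S$. We denote by $Q$ the set of all $(y,z)\in[0,1]^V\times[0,1]^V$ with

$$
z(V)=1,\qquad y(S)+z(W_{t,S})\ge1\quad\text{for all }t\in T,\ S\subseteq V. \tag{6}
$$

If $I$ is a solution and $r\in I$, then $(\chi^I,\chi^{\{r\}})\in Q$. So $Q$ is a relaxation with $2n$ variables.

**Lemma 2.2.** *Let $y,z\in[0,1]^V$ with $z(V)=1$.*

*(a) We have $(y,z)\in Q$ if and only if, for every $t\in T$, there is a random path that starts in $\Gamma_t$, whose last node has distribution $z$, and that contains each node $v$ with probability at most $y_v$.*

*(b) We have $y\in Q_r$ if and only if $(y,\chi^{\{r\}})\in Q$.*

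*Proof.* (a) Give each node $v$ capacity $y_v$. Join a source to $\Gamma_t$, and join each $v$ to a sink by an arc of capacity $z_v$. The cheapest cut that uses exactly the nodes of $S$ has capacity $y(S)+z(W_{t,S})$. The claim follows from the max-flow min-cut theorem and path decomposition.

(b) For $z=\chi^{\{r\}}$, system (6) requires $y(S)\ge1$ whenever $S$ meets all paths from $\Gamma_t$ to $r$. The set $\{r\}$ and all $r,t$-separators have this property. Conversely, if $S$ has it and $r\notin S$, then $S\setminus\{t\}$ is an $r,t$-separator. □

The proof also shows that both relaxations can be separated, and hence solved, in polynomial time.

## 3 Basic properties

We say that a node $u$ *touches* a set $C$ if $\Gamma_u\cap C\neq\emptyset$. For $U\subseteq V$ and a family $\mathcal C$ of sets, let $e(U,\mathcal C)$ count the pairs $(u,C)\in U\times\mathcal C$ such that $u$ touches $C$.

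**Definition 3.1.** The *contact density* $\sigma=\sigma(G)$ is the least positive integer such that

$$
e(U,\mathcal C)\le\sigma\,(|U|+|\mathcal C|)
$$

for every $U\subseteq V$ and every family $\mathcal C$ of pairwise disjoint connected sets.

Clearly $\sigma\le n$. One side of the count consists of single nodes. For this reason $\sigma$ can be small even if $G$ has large clique minors.

**Lemma 3.2.** *If $G$ is planar, then $\sigma\le5$. If $G$ has no $K_h$ minor, then $\sigma=O(h\sqrt{\log h})$. If $G$ contains no subdivision of $K_h$, then $\sigma=O(h^5)$.*

*Proof.* Suppose that the inequality of Definition 3.1 holds with a constant $\sigma_0$ whenever $U$ is disjoint from all members of $\mathcal C$. We show that it then holds in general with $2\sigma_0+1$.

Toss a fair coin for each member of $\mathcal C$ and for each node of $U$ outside these members. A node inside a member uses the coin of that member. Keep the members showing heads and the nodes of $U$ showing tails. No kept node lies in a kept member, and a touching pair $(u,C)$ with $u\notin C$ is kept with probability $1/4$. Taking expectations shows that there are at most $2\sigma_0(|U|+|\mathcal C|)$ such pairs. At most $|U|$ pairs have $u\in C$.

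So assume that $U$ is disjoint from all members of $\mathcal C$. The touching pairs then form a simple bipartite minor of $G$. This gives $\sigma_0=2$ for planar graphs. It also gives the second claim, since graphs with no $K_h$ minor have average degree $O(h\sqrt{\log h})$ [17, 19].

For the third claim, let $h\ge3$. By [5, 16] there is $\gamma=O(h^2)$ such that every simple graph with no subdivision of $K_h$ has at most $\gamma$ times as many edges as nodes. This bound applies to every simple graph of which $G$ contains a subdivision.

For each $C\in\mathcal C$, take a rooted spanning tree of $G[C]$ and attach every node of $U$ that touches $C$ as a *marked* leaf. As long as the tree has at least $h$ marked leaves, choose a deepest node $x$ whose subtree has at least $h$ of them, and remove this subtree. We call it a *piece* with *top* $x$. Let $b(x)$ be the number of children of $x$ in the piece whose subtrees contain a marked leaf. By the choice of $x$, the piece has fewer than $h\,b(x)$ marked leaves. Therefore

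$$
e(U,\mathcal C)\le h|\mathcal C|+h\sum_x b(x),
$$

where the sum runs over all tops. Different pieces share only marked leaves.

We first count the pieces. Start with the edgeless graph $J$ on $U$ and process the pieces in turn, maintaining a subdivision of $J$ whose paths lie in the processed pieces. As $J$ contains no $K_h$, the next piece has two marked leaves that are nonadjacent in $J$. Add this edge to $J$ and route it through the piece. In the end $J$ has one edge per piece, so there are at most $\gamma|U|$ pieces.

Next, in each piece choose $b(x)$ paths from the top $x$ to marked leaves, one through each of the counted children. These paths form a subdivision of a simple bipartite graph between $U$ and the tops. Hence $\sum_xb(x)\le\gamma(|U|+\gamma|U|)$. We may therefore take $\sigma_0=h\gamma(\gamma+1)=O(h^5)$. □

**Lemma 3.3.** *Let $\emptyset\ne U\subseteq V$, and let $\mathcal C$ be a family of pairwise disjoint connected sets, each touched by at least $2\sigma$ nodes of $U$. Then some node of $U$ touches at most $2\sigma$ members of $\mathcal C$.*

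*Proof.* We have $\sigma|\mathcal C|\le e(U,\mathcal C)/2$. Definition 3.1 then gives $e(U,\mathcal C)\le2\sigma|U|$. □

The next lemma is the primal-dual argument of [10] in local-ratio form. We include the proof to show that it needs only bounded contact density.

**Lemma 3.4.** *Let $A_0,\dots,A_m$ be connected sets on which $c$ vanishes, and let $r\in A_0$. Let $x\in\mathbb R^V_{\ge0}$ satisfy $x(S)\ge1$ whenever, for some $i\ge1$, the set $S$ meets all paths from $A_i$ to $r$. Then a connected set $Y\supseteq A_0\cup\dots\cup A_m$ with $c(Y)\le3\sigma\,c^\top x$ can be found in polynomial time.*

*Proof.* We use induction on the number of nodes of positive weight. Let $Z$ be the set of nodes of weight zero. Let $W_0,\dots,W_p$ be the components of $G[Z]$ that contain some $A_i$, where $r\in W_0$. If $p=0$, take $Y=W_0$.

Otherwise, for $j\ge1$, let $N_j$ be the set of nodes outside $W_j$ that have a neighbor in $W_j$. Then $N_j\cap Z=\emptyset$ and $x(N_j)\ge1$. Put $w=\sum_{j=1}^p\chi^{N_j}$, so that $w^\top x\ge p$. Let $\lambda$ be maximal with $c'=c-\lambda w\ge0$. The vector $c'$ has fewer positive entries than $c$, so induction gives a set $Y'$ for $c'$. Choose an inclusion-wise minimal $X\subseteq Y'\setminus Z$ such that $W_0,\dots,W_p$ lie in one component of $G[Z\cup X]$. Let $Y$ be this component.

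We claim that $X^*=X\cap\bigcup_jN_j$ has at most $2p$ nodes. To see this, rebuild $X$ in rounds, starting from $X_0=\emptyset$. Let $K$ be the component of $G[Z\cup X_0]$ containing $W_0$. Take a path with fewest edges in $G[Z\cup X]$ from $K$ to the union of those $W_j$ that lie outside $K$. Add its nodes in $X$ to $X_0$.

Among the inner nodes of this path, only the first is adjacent to $K$, and only the last is adjacent to a set $W_j$ outside $K$. So each round adds at most two nodes of $X^*$. After at most $p$ rounds all $W_j$ are joined, and then $X_0=X$ by minimality. This proves the claim.

It follows that $w(X)=e(X^*,\{W_1,\dots,W_p\})\le3\sigma p\le3\sigma\,w^\top x$. Hence

$$
c(Y)\le c(X)\le c'(Y')+\lambda w(X)\le3\sigma\,(c'+\lambda w)^\top x=3\sigma\,c^\top x .
$$

The recursion has depth at most $n$. □

## 4 Strength of the model inequalities

This section is devoted to our main result.

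**Theorem 4.1.** *Let $G$ have contact density $\sigma$, let $c\ge0$, and let $y\in Q_r$. A solution $I$ with $r\in I$ and*

$$
c(I)\le 2600\,\sigma^2\,c^\top y
$$

*can be computed in deterministic polynomial time. In particular, the integrality gap of $Q_r$ is at most $65000$ on planar graphs, $O(h^2\log h)$ on graphs with no $K_h$ minor, and $O(h^{10})$ on graphs with no subdivision of $K_h$.*

Put $\varepsilon=1/(12\sigma)$. The nodes with $y_v\ge\varepsilon$ have total weight at most $12\sigma\,c^\top y$. We pay this amount in advance and set their weights to zero. Until the proof of the theorem is complete, we thus assume that

$$
c_v>0\ \Longrightarrow\ y_v<\varepsilon. \tag{7}
$$

In particular, $c_r=0$.

Let $d(u,v)$ be the least weight of a path from $u$ to $v$, counting both ends. Then $d$ is symmetric, it satisfies the triangle inequality, and $d(v,v)=c_v$. The *ball* $B(v,R)=\{u\mid d(u,v)\le R\}$ is either empty or a connected set containing $v$.

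A set $X$ is *heavy* if $y(S)\ge\varepsilon$ for every $S\subseteq V$ that meets all paths from $X$ to $r$. Otherwise it is *light*. Sets containing $r$ are heavy, the empty set is light, and subsets of light sets are light. We define

$$
\rho(v)=\min\{R\ge0\mid B(v,R)\text{ is heavy}\},\qquad \rho_t=\min_{v\in\Gamma_t}\rho(v)\quad(t\in T).
$$

These radii can be found by minimum cut computations. Since $B(v,R)\subseteq B(u,R+d(u,v))$, we have

$$
c_v\le\rho(v)\le d(v,r)\qquad\text{and}\qquad\rho(u)\le\rho(v)+d(u,v). \tag{8}
$$

The proof has two parts. We first build a cheap backbone to which every node $v$ can be attached at cost $4\rho(v)$. We then bound $\sum_t\rho_t$.

### 4.1 Building the backbone

The choice of well-separated balls below is the clustering step known from connected facility location [14]. With node weights, one expensive node can be adjacent to many balls, and we cannot afford to enter all of them. The backbone therefore enters a ball only when it has to pass through it.

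**Lemma 4.2.** *One can compute in polynomial time a connected set $F\ni r$ with $c(F)\le108\sigma^2c^\top y$ and, for every node $v$, a path $R_v\ni v$ with $c(R_v)\le4\rho(v)$ such that $F\cup R_v$ is connected.*

*Proof.* Scan the nodes in order of nondecreasing $\rho$, beginning with $v_0=r$. Declare $v$ a *center* if $d(v,v')>3\rho(v)$ for all earlier centers $v'$. Let $v_0,\dots,v_m$ be the centers, and put $A_i=B(v_i,\rho(v_i))$. These balls are heavy and connected.

For $i\ne j$ we have $d(v_i,v_j)>3\max\{\rho(v_i),\rho(v_j)\}$. So $A_i$ and $A_j$ are disjoint and nonadjacent. If a connected set $K$ is adjacent to both, then $d(v_i,v_j)\le\rho(v_i)+c(K)+\rho(v_j)$, and hence

$$
c(K)>\max\{\rho(v_i),\rho(v_j)\}. \tag{9}
$$

Apply Lemma 3.4 with $x=y/\varepsilon$ and with the weights on $A=\bigcup_iA_i$ replaced by zero. We obtain a connected set $Y\supseteq A$ with $c(Y\setminus A)\le36\sigma^2c^\top y$.

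Contract each $A_i$ in $G[Y]$ and take a spanning tree rooted at $A_0$. Repeatedly delete leaves that are not contracted balls. Removing the contracted balls splits the remaining tree into subtrees. Each such subtree $K$ has a parent ball $A_{i(K)}$ and at least one child ball. Each $A_i$ with $i\ge1$ is the child of exactly one subtree. Let $a_i\in A_i$ be a neighbor of that subtree, and let $a_0=r$.

For each $K$, take two cheapest paths from $v_{i(K)}$: one to $a_{i(K)}$, and one to a neighbor of $K$ in $A_{i(K)}$. By (9), their total weight is at most $2\rho(v_{i(K)})<2c(K)$. Let $F$ consist of $r$, all subtrees $K$, and all these paths. Induction down the tree shows that $F$ is connected and that every $a_i$ lies in $F$ or is adjacent to it. Moreover, $c(F)\le3c(Y\setminus A)\le108\sigma^2c^\top y$.

Every node $v$ has a center $v_i$ with $\rho(v_i)\le\rho(v)$ and $d(v,v_i)\le3\rho(v)$. If $v$ is itself a center, this follows from (8). Let $R_v$ be a cheapest path from $v$ to $a_i$. □

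### 4.2 Paying for the terminals

**Proposition 4.3.** *We have $\sum_{t\in T}\rho_t\le612\,\sigma^2c^\top y$.*

Let $T^+=\{t\in T\mid\rho_t>0\}$. For each $t\in T^+$, Lemma 2.2 gives a distribution $\mu_t$ on paths from $\Gamma_t$ to $r$ that uses each node $v$ with probability at most $y_v$. We call the paths in its support *$t$-paths*. A path that occurs for several terminals is treated as a separate object for each of them. By the definition of light sets,

$$
\mu_t(\text{the path meets }X)<\varepsilon\qquad\text{for every light set }X. \tag{10}
$$

Let $P$ be a $t$-path with first node $s$. Its *stem* is its longest initial segment of weight at most $\rho(s)/9$. The stem may be empty. Since $c(P)\ge\rho(s)>0$, the stem is not all of $P$. The first node of $P$ outside the stem is its *tip*. Stem and tip together weigh more than $\rho_t/9$. The tip has positive weight, so its $y$-value is less than $\varepsilon$ by (7).

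We will discard at most half of each distribution $\mu_t$ so that every node lies in a stem or is a tip for only $O(\sigma^2)$ terminals. The terminals are treated in elimination orders, a device also used for weighted geometric set cover [20]. We begin with the stems.

Put $D_v=B(v,\rho(v)/4)$. For $U\subseteq T^+$, call a node $v$ *$U$-crowded* if $\rho(v)>0$ and at least $2\sigma$ terminals of $U$ touch $D_v$.

**Lemma 4.4.** *Every nonempty $U\subseteq T^+$ contains a terminal $t$ such that the $t$-paths starting in a $U$-crowded node have total probability at most $2\sigma\varepsilon$.*

*Proof.* We may assume that crowded nodes exist. Choose a maximal set of crowded nodes $u_1,\dots,u_q$ whose balls $D_{u_j}$ are pairwise disjoint, and let $D$ be the union of these balls. Take a forest of cheapest paths from $D$ to all other nodes, where the weight of the end in $D$ is not counted. For a crowded node $v$, let $L_v$ be its path to $D$ in this forest, with $L_v=\{v\}$ if $v\in D$. By maximality $D_v$ meets $D$, so $c(L_v\setminus D)\le\rho(v)/4$.

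Let $C_j$ be the union of $D_{u_j}$ and all those paths $L_v$ that end in $D_{u_j}$. The sets $C_j$ are connected and pairwise disjoint, and they cover all crowded nodes.

We claim that each $C_j$ is light. If $L_v$ ends in $D_{u_j}$, then every $w\in L_v$ satisfies

$$
d(w,u_j)\le\tfrac14\rho(v)+\tfrac14\rho(u_j).
$$

For $w=v$, this and (8) give $\rho(v)\le\frac53\rho(u_j)$. Substituting back, we find $C_j\subseteq B(u_j,\frac23\rho(u_j))$. This ball is light because $\rho(u_j)>0$.

Each $C_j$ is touched by at least $2\sigma$ terminals of $U$. By Lemma 3.3, some $t\in U$ touches at most $2\sigma$ of the sets $C_j$. A $t$-path that starts in a crowded node starts in one of these sets. The claim now follows from (10). □

Applying the lemma repeatedly, we order $T^+$ as $t_1,t_2,\dots$, where $t_i$ is the terminal obtained for $U_i=\{t_i,t_{i+1},\dots\}$. A $t_i$-path is *regular* if its first node is not $U_i$-crowded. For each terminal, the regular paths have probability at least $1-2\sigma\varepsilon$.

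**Lemma 4.5.** *(a) If $P$ is a regular $t_i$-path, then fewer than $2\sigma$ terminals of $U_i$ have a path whose stem meets the stem of $P$.*

*(b) For each node $v$, fewer than $2\sigma$ terminals have a regular path whose stem contains $v$.*

*Proof.* Let $P$ start in $s$, and suppose that its stem meets the stem of a $t'$-path starting in $s'$. By (8),

$$
9\,d(s,s')\le\rho(s)+\rho(s')\le2\rho(s)+d(s,s').
$$

Thus $s'\in D_s$, and $t'$ touches $D_s$. Since $s$ is not $U_i$-crowded, (a) follows. For (b), apply (a) to the earliest terminal with such a path. □

Tips need a different argument, because a tip can be far more expensive than the radius of the stems that lead to it. We call $(t,u)$ a *link* if $u$ is the tip of a regular $t$-path. We count links by the sampling method of Clarkson and Shor [8].

**Lemma 4.6.** *For $U\subseteq T^+$ and $W\subseteq V$, the number $\ell$ of links in $U\times W$ satisfies $\ell\le2\sigma|U|+16\sigma^2|W|$.*

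*Proof.* For each such link $(t,u)$, fix a regular $t$-path with tip $u$ as its *witness*. A terminal $t'\ne t$ is a *rival* of the link if one of the following holds:

(i) $t'$ is later than $t$, and the stem of some $t'$-path meets the stem of the witness;

(ii) the stem of some regular $t'$-path contains the node $t$.

By Lemma 4.5, a link has at most $4\sigma$ rivals.

Sample each terminal of $U$ independently with probability $p=1/(8\sigma)$. A link $(t,u)$ *survives* if $t$ is sampled and none of its rivals is. This has probability at least $p(1-4\sigma p)=p/2$.

For each terminal $t$ with a surviving link, let $Z_t$ consist of $t$ and the stems of the witnesses of its surviving links. This set is connected, since nonempty stems start in $\Gamma_t$. Any two such sets $Z_t$ and $Z_{t'}$ are disjoint. Indeed, both terminals are sampled. By (i), applied to the earlier terminal, their stems are disjoint. By (ii), neither terminal lies on a stem of the other.

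If $(t,u)$ survives, then $u$ touches $Z_t$: either $u$ follows the last node of a nonempty stem, or $u\in\Gamma_t$. So the number of surviving links is at most $e(W,\{Z_t\})$. Applying Definition 3.1 and taking expectations gives $\frac p2\,\ell\le\sigma(|W|+p|U|)$, which is the claim. □

*Proof of Proposition 4.3.* We run a second elimination, starting with $U=T^+$. The first order and the notion of regularity stay fixed.

Let $W$ be the set of nodes linked to at least $32\sigma^2$ terminals of the current set $U$. In Lemma 4.6 we then have $16\sigma^2|W|\le\ell/2$, and so $\ell\le4\sigma|U|$. Choose $t\in U$ with at most $4\sigma$ links into $W$. Discard the regular $t$-paths whose tip lies in $W$. Since every tip has $y$-value less than $\varepsilon$, their probability is at most $4\sigma\varepsilon$. Remove $t$ from $U$ and repeat until $U$ is empty.

Call a path *kept* if it is regular and was not discarded. The kept paths of each terminal have probability at least $1-6\sigma\varepsilon=1/2$.

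A node $u$ is the tip of a kept path for fewer than $32\sigma^2$ terminals. Indeed, when the first of these terminals was removed, all of them were still in $U$, and $u$ was not in $W$. Together with Lemma 4.5(b), each node $v$ is in the stem or is the tip of a kept path for at most $34\sigma^2$ terminals. For each of these terminals, this happens with probability at most $y_v$. Therefore

$$
\sum_{t\in T^+}\frac12\cdot\frac{\rho_t}{9}
\ \le\ \sum_{t\in T^+}\ \sum_{\text{kept }t\text{-paths }P}\mu_t(P)\,c(\text{stem and tip of }P)
\ \le\ 34\sigma^2\,c^\top y. \qquad\square
$$

*Proof of Theorem 4.1.* For each terminal $t$, choose $v(t)\in\Gamma_t$ with $\rho(v(t))=\rho_t$. With the notation of Lemma 4.2, put

$$
I=F\cup\bigcup_{t\in T}R_{v(t)}.
$$

This set is connected, contains $r$, and meets every $\Gamma_t$. Including the advance payment, its original weight is at most

$$
(12\sigma+108\sigma^2+4\cdot612\sigma^2)\,c^\top y\le2600\,\sigma^2c^\top y .
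$$

The construction uses $\sigma$ only to set $\varepsilon$, and it returns a solution for every positive integer in place of $\sigma$. We therefore try the values $1,\dots,n$ and keep the best result. The bounds for the three graph classes follow from Lemma 3.2. □

### 4.3 Letting the model choose the root

**Theorem 4.7.** *Let $c\ge0$ and $(y,z)\in Q$. A solution of weight at most $31200\,\sigma^3c^\top y$ can be computed in polynomial time.*

*Proof.* Put $L=c^\top y$ and choose $T_0\subseteq T$ with $|T_0|=\min\{k,2\sigma\}$. For each node $v$, let $X_v$ be the union of cheapest paths from $v$ to the sets $\Gamma_t$, one for each $t\in T_0$. Lemma 2.2(a) gives $\sum_vz_v\,c(X_v)\le2\sigma L$. If $T_0=T$, the cheapest $X_v$ is a solution of the required weight.

So let $|T_0|=2\sigma$. Call $v$ *good* if $c(X_v)\le4\sigma L$. The good nodes have total $z$-value at least $1/2$. Choose a maximal set of good nodes whose sets $X_v$ are pairwise disjoint. Every terminal of $T_0$ touches all of these sets, so by Lemma 3.3 there are at most $2\sigma$ of them. By maximality, one of the chosen nodes, say $r$, has the property that

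$$
V_0=\{v\text{ good}\mid X_v\cap X_r\ne\emptyset\}
$$

satisfies $\zeta:=z(V_0)\ge1/(4\sigma)$. Define, coordinate by coordinate,

$$
y'=\min\Big\{\mathbf 1,\ \ \frac y\zeta+\chi^{X_r}+\sum_{v\in V_0}\frac{z_v}{\zeta}\chi^{X_v}\Big\}.
$$

Each of the three summands has weight at most $4\sigma L$, so $c^\top y'\le12\sigma L$.

For $t\in T$, condition the random path of Lemma 2.2(a) on ending in $V_0$. Continue it from its last node $v$ to $r$ inside $X_v\cup X_r$, and shorten the resulting walk to a path. This path contains each node $u$ with probability at most $y'_u$. Hence $y'\in Q_r$ by Lemma 2.2.

It now suffices to minimize $c$ over $Q_r$ for every $r$, round each optimum by Theorem 4.1, and keep the best solution. □

### 4.4 Consequences

Trying all roots in Theorem 4.1 gives an approximation algorithm.

**Corollary 4.8.** *NWDSTP with nonnegative weights has a deterministic polynomial-time $O(\sigma^2)$-approximation. The ratio is constant on every class that excludes a topological minor.*

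Next, consider a connected plane graph with nonnegative node and edge weights, a root $r$, and nonempty groups of nodes. Subdivide the edges to move their weights to nodes. The cut relaxation of Group Steiner Tree asks for $y\in[0,1]^V$ with $y(S)\ge1$ whenever $S$ meets all paths from some group to $r$.

**Corollary 4.9.** *If the groups lie on the boundaries of distinct faces, then this relaxation has integrality gap at most $65000$, with a polynomial-time rounding.*

*Proof.* Place a new terminal in the face of each group and join it to the nodes of the group. The graph stays planar. Extend $y$ by zero on the terminals. The extended point lies in $Q_r$. Give each terminal a weight larger than $65000\,c^\top y$. The solution of Theorem 4.1 then contains no terminal, so it is connected in the original graph and meets every group. □

The last consequence is a rooted Steiner counterpart of the packing theorem of [11]. It follows by the duality argument of Carr and Vempala [6].

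**Corollary 4.10.** *Let $b\in\mathbb R^V_{\ge0}$ be node capacities. Let $\kappa>0$ satisfy $b_r\ge\kappa$ and $b(S)\ge\kappa$ for all $t\in T$ and $S\in\mathcal S_{rt}$. Then the solutions containing $r$ have a fractional packing of value $\kappa/(2600\sigma^2)$ within the capacities $b$.*

*Proof.* The point $y=\min\{\mathbf 1,b/\kappa\}$ lies in $Q_r$. Theorem 4.1 holds for all $c\ge0$. By the separating hyperplane theorem, $2600\sigma^2y$ therefore dominates a convex combination of incidence vectors of solutions containing $r$. Scale this combination by $\kappa/(2600\sigma^2)$. □

## 5 Partition inequalities

We now show that large clique subdivisions force a large gap, and that the inequalities (5) do not prevent this. We first give a way to construct points that satisfy all of them. The proof passes through generalized subtour elimination inequalities, as studied in [13].

**Lemma 5.1.** *Let $r\notin T$ and let $\Delta$ be a positive integer. Suppose that $G$ has an orientation with the following properties:*

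*(i) $r$ has indegree $0$, and all indegrees are at most $\Delta$;*

*(ii) every terminal has indegree $\Delta$ and outdegree $0$;*

*(iii) for every $v\ne r$ there are $\operatorname{indeg}(v)$ arc-disjoint directed paths from $r$ to $v$.*

*Put $y_r=1$, $y_t=0$ for $t\in T$, and $y_v=\operatorname{indeg}(v)/\Delta$ for all other nodes. Then $y$ satisfies (1)–(5).*

*Proof.* Let $\hat y$ equal $1$ on $T$ and agree with $y$ elsewhere. Sending $1/\Delta$ along each path in (iii) gives a flow of value $\hat y_v$ from $r$ to $v$. It sends at most $y_u$ through each node $u\ne v$. This proves (4), and it shows that $y(S)\ge\hat y_v$ for all $S\in\mathcal S_{rv}$.

A $u,v$-separator $S$ either contains $r$ or separates $r$ from one of $u$ and $v$. Hence $y(S)\ge\min\{\hat y_u,\hat y_v\}$, which implies (1)–(3).

For (5), fix $S$ and delete the terminals that lie in $S$. They have no outgoing arcs, so the indegrees and paths of the other nodes are unaffected. Let $V'$ be the set of remaining nodes. For $W\subseteq V'$, let $\xi(W)$ be the number of edges inside $W$, divided by $\Delta$. Counting arcs by their heads gives

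$$
\xi(V')=\hat y(V')-1,\qquad \xi(W)\le\hat y(W)-\hat y_w\quad\text{for all }w\in W. \tag{11}
$$

Indeed, if $r\in W$, then $\xi(W)\le\hat y(W)-1$. If $r\notin W$, then at least $\Delta\hat y_w$ arcs enter $W$ by (iii).

For a component $C$ of $G-S$, let $N(C)$ be its set of neighbors in $S\setminus T$. Let $w_C$ be a terminal of $C$ if there is one, and the chosen node $v_i$ otherwise. Every remaining edge lies inside some set $C\cup N(C)$, or inside $K\setminus T$ for some component $K$ of $G[S]$. By (11),

$$
\xi(K\setminus T)\le y(K)-\max_{v\in K}y_v\le(1-1/|K|)\,y(K).
$$

Summing over all these sets, we obtain

$$
\begin{aligned}
\hat y(V\setminus S)+y(S)-1=\xi(V')
&\le\sum_C\big(\hat y(C)+y(N(C))-\hat y_{w_C}\big)+\sum_K(1-1/|K|)\,y(K)\\
&=\hat y(V\setminus S)+\sum_{v\in S}\delta_S(v)y_v-t_S-\sum_{i=1}^{n_S}y_{v_i}.
\end{aligned}
$$

This is (5). □

### 5.1 A lower bound from clique subdivisions

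The five-layer construction and the counting argument below are those of Zosin and Khuller [21] and Li and Laekhanukit [18]. We use a product version that shortens the estimates. What we add is that the gap persists in the undirected node model, under subdivision, and in the presence of (5).

**Theorem 5.2.** *Let $G$ contain a subdivision of $K_h$, where $h\ge9720$. Then some connected subgraph of $G$ admits terminals, a root $r$, weights $c\ge0$, and a point $y$ with $y_r=1$ and $c^\top y>0$ that satisfies (1)–(5), such that every solution has weight $\Omega(h^{1/65})\,c^\top y$.*

*Proof.* Let $m=\lfloor\log_{3240}(h/3)\rfloor\ge1$. A *point* is an element of $\{1,\dots,81\}^m$. A *box* is a product of $m$ two-element subsets of $\{1,\dots,81\}$. There are $3240^m$ boxes. Each box contains $2^m$ points, and each point lies in $\Delta=80^m$ boxes.

The graph $H$ has a root $r$, a node $a_p$ and a terminal $t_p$ for each point $p$, and nodes $b^-$ and $b^+$ for each box $b$. Its edges, with an orientation, are

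$$
r\to a_p,\qquad a_p\to b^-\ \ (p\in b),\qquad b^-\to b^+,\qquad b^+\to t_p\ \ (p\in b).
$$

Since $H$ has at most $3\cdot3240^m\le h$ nodes, $G$ contains a subdivision $H'$ of $H$. Give weight $40^m$ to each $a_p$, weight $1$ to each $b^+$, weight $81^m$ to each terminal, and weight $0$ to all other nodes of $H'$.

We check the hypotheses of Lemma 5.1 for $H'$. Conditions (i) and (ii) are clear. So is (iii) for the nodes of indegree one and the nodes $b^-$. For a terminal $t_p$ and a box $b\ni p$, let $q$ be the point of $b$ that differs from $p$ in every coordinate, and use the route $r,a_q,b^-,b^+,t_p$. Different boxes give different points $q$, so these $\Delta$ paths are arc-disjoint. The lemma yields a point $y$ that satisfies (1)–(5), with

$$
c^\top y=\frac{81^m\,40^m+3240^m}{80^m}=2\,(81/2)^m .
$$

Put $\alpha=e^{m/8}$. Call two points *close* if they agree in at least $m/4$ coordinates. At most $2^m81^{3m/4}=54^m\le80^m/\alpha$ points are close to a given point $q$. If $q\in b$, then by Hoeffding's inequality at most $2^m/\alpha$ points of $b$ are not close to $q$.

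We claim that every solution $I$ has weight at least $\alpha(81/2)^m$. This is clear if $I$ contains a terminal, so assume that it does not.

For each point $p$, the set $I$ contains some $b^+$ with $p\in b$. Otherwise it would lie in the interior of one subdivided edge and dominate only $t_p$. For each $b^+\in I$, it also contains some $a_q$ with $q\in b$. Otherwise it could dominate only the $2^m$ terminals of $b$.

Let $I$ contain $n_a$ nodes $a_q$ and $n_b$ nodes $b^+$. Count first the points that are close to some $q$ with $a_q\in I$, and then the remaining points box by box. This gives

$$
81^m\le n_a\frac{80^m}{\alpha}+n_b\frac{2^m}{\alpha}=\frac{2^m}{\alpha}\,c(I),
$$

which proves the claim. The gap is thus at least $e^{m/8}/2$. Since $8\ln3240<65$, this is $\Omega(h^{1/65})$. □

### 5.2 A characterization

We say that a relaxation has *bounded gap* on a class of graphs if there is a constant $g$ such that the integer optimum is at most $g$ times the fractional optimum, for all connected graphs in the class, all terminal sets, and all nonnegative weights. For $Q_r$ we require this for all roots, and the integer optimum is taken over the solutions containing $r$.

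**Theorem 5.3.** *For a class $\mathcal G$ of graphs that is closed under taking subgraphs, the following are equivalent.*

*(i) For some $h$, no graph in $\mathcal G$ contains a subdivision of $K_h$.*

*(ii) The rooted relaxation $Q_r$ has bounded gap on $\mathcal G$.*

*(iii) The relaxation $Q$ has bounded gap on $\mathcal G$.*

*The equivalence remains true if inequalities (1)–(5) are added to either relaxation.*

*Proof.* By Lemma 3.2 and Theorems 4.1 and 4.7, statement (i) implies (ii) and (iii). Adding valid inequalities cannot increase the gap.

If (i) fails, then $\mathcal G$ contains the subgraphs of Theorem 5.2 for arbitrarily large $h$. The points $y$ constructed there satisfy (1)–(5) and $y_r=1$, so they lie in $Q_r$. By Lemma 2.2(b), also $(y,\chi^{\{r\}})\in Q$. Hence all the gaps in question are unbounded. □

## 6 Conclusion

For nonnegative weights, the worst gap of the rooted node-based model over the subgraphs of a graph is polynomially related to the order of its largest clique subdivision. On classes excluding a topological minor, a root and the separator inequalities already give a constant gap. The lifted partition inequalities can neither replace the root nor enlarge the family of subgraph-closed classes on which the gap is bounded.

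Our estimates are far from sharp. The planar constant is much too large to predict the behavior of a branch-and-cut code, and its true value is open, with or without partition inequalities. The correct exponent of $h$, which lies between $1/65$ and $10$, is also open. Finally, we do not know whether the additional factor $\sigma$ in Theorem 4.7 is necessary.
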